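\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bP}{\overline{\Phi}}

\title[Worst-case coverage after a group sequential trial]{On the worst-case coverage of naive confidence intervals after a group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, after an O'Brien-Fleming trial with equal groups, the naive confidence interval of nominal level $1-\alpha$ misses the mean with probability at most $2\alpha$. This holds for every mean, every group size and every number of interim analyses, provided that $\alpha\le 0.05$ and the final critical value of the trial is at least that of the interval. The factor $2$ is optimal, and the worst-case coverage of the naive $95\%$ interval is $90\%$ up to an error below $10^{-8}$. For unequal groups no constant factor suffices. For every shape parameter $0\le\gamma<1/2$, the worst-case factor is then asymptotic to $\log\log(1/\alpha)/(2\log(2-2\gamma))$ as $\alpha\to0$.
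\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The trials studied in this paper are specified by
\ \\
- independent observations $X_1,X_2,\ldots$ with law $N(\mu,\sigma^2)$, where $\sigma>0$ is known,
\ \\
- a number $L\ge1$ of interim analyses,
\ \\
- natural numbers $0<m_1<\ldots<m_{L+1}$,
\ \\
- a constant $C>0$ and a shape parameter $\gamma\ge0$.

Write $K_m=X_1+\ldots+X_m$. The sample size $N$ is the first $m_i$, with $i\le L$, for which
\begin{equation}\label{eq:rule}
|K_{m_i}|\ge Cm_i^\gamma,
\end{equation}
and $N=m_{L+1}$ if there is none. The hypothesis $\mu=0$ is rejected if $|K_N|\ge CN^\gamma$. These are the designs of Wang and Tsiatis \cite{WT87}. They include the O'Brien-Fleming design \cite{OF79}, where $\gamma=0$, and the Pocock design \cite{P77}, where $\gamma=1/2$. We say that the trial has \emph{equal groups} if $m_i=in$ for some $n$, and we call
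$$c=Cm_{L+1}^{\gamma-1/2}/\sigma$$
its \emph{final critical value}.

Let $\phi$ and $\Phi$ be the standard normal density and cdf, and put $\bP=1-\Phi$. Fix $0<\alpha\le0.05$ and define $z$ by $2\bP(z)=\alpha$. The naive confidence interval is $\widehat\mu_N\pm z\sigma/\sqrt N$, where $\widehat\mu_N=K_N/N$. It misses $\mu$ precisely when $|Z|>z$, with
$$Z=\frac{\sqrt N}{\sigma}\left(\widehat\mu_N-\mu\right).$$
We will work under the condition
\begin{equation}\label{eq:cz}
c\ge z.
\end{equation}
The type I error of the trial is at least $2\bP(c)$. Hence (\ref{eq:cz}) is automatic in the usual situation, where a test of level $\alpha$ is reported together with an interval of nominal level $1-\alpha$.

Berckmoes, Ivanova and Molenberghs \cite{BIMb}, continuing \cite{MKA14} and \cite{BIMa}, proved that $Z$ is asymptotically standard normal, apart from a few exceptional cases, if the $m_i$ grow proportionally while $\mu$, $C$ and $L$ remain fixed. They concluded that the naive interval is often safe. In their simulations the coverage remained reasonable even when $Z$ was far from normal.

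A limit theorem of this kind does not give a guarantee for a particular trial. It is not uniform in $\mu$, and trials are planned for means of order $\sigma/\sqrt{m_{L+1}}$, at which $N$ remains random. This leaves the question of how low the coverage can be when the mean is unknown.

For a single design and a single mean, the coverage can be found by numerical integration, and exact intervals can be constructed in the same way, see \cite{TRM84}, \cite[Chapter 8]{JT00} and the review \cite{R24}. Asymptotic approximations and corrections were developed in \cite{S78}, \cite{WK87}, \cite{W92} and \cite{LSC06}, and expansions for the coverage averaged over $\mu$ in \cite{W86}. An asymptotic bound for one interim analysis and $\mu=0$ is given in \cite{B16}. We know of no earlier sharp bound that is uniform in the mean and in the number of analyses.

Our main result, Theorem \ref{thm:main}, states that for $\gamma=0$ and equal groups, (\ref{eq:cz}) implies
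$$\PP[|Z|>z]\le2\alpha\qquad\text{for all }\mu,\ n\text{ and }L,$$
and that the factor $2$ cannot be lowered. For $\mu=0$ this is L\'evy's maximal inequality. For $\mu\ne0$ a new source of error appears. At a late analysis the boundary itself is compatible with $\mu$, but the overshoot may still be large enough to make the interval miss, and there can be arbitrarily many such analyses. We show that equal spacing prevents these errors from accumulating. For unequal groups they do accumulate, and Theorem \ref{thm:general} gives the exact rate for every $\gamma<1/2$.

Section \ref{sec:prelim} contains notation and a monotonicity property of the stopped random walk. In section \ref{sec:fun}, we reduce the problem to the upper tail of a one-sided trial. Two complementary bounds for that tail are obtained in section \ref{sec:upper}, and the main result follows in section \ref{sec:main}. Section \ref{sec:general} deals with unequal groups and other shape parameters. The examples in section \ref{sec:ex} clarify the role of the hypotheses, and section \ref{sec:con} lists what remains open.

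\section{Preliminaries}\label{sec:prelim}

Put $Q=\bP(z)=\alpha/2$, and note that $z>1.95$ and $z^2>3.8$. We use the Mills ratio and the integrated tail,
$$R(x)=\frac{\bP(x)}{\phi(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy,\qquad I(x)=\int_x^\infty\bP(y)\,dy=\phi(x)-x\bP(x).$$
The number $\kappa=1/(zR(z))$ satisfies
\begin{equation}\label{eq:kappa}
1<\kappa\le1.2\qquad\text{and}\qquad\kappa(\kappa-1)\le z^{-2}.
\end{equation}
Indeed, $xR(x)$ increases to $1$, and $1.95R(1.95)>0.837$. Moreover, $1-z^2\kappa(\kappa-1)$ is the variance of a standard normal variable conditioned to exceed $z$.

\begin{lem}\label{lem:num}
For $r>0$, let
$$A(r)=r\int_0^\infty e^{-ry}\,\bP(y)\,dy,\qquad B(r)=\frac1{0.6}\int_0^\infty e^{-ry}I(0.3r+y)\,dy.$$
Then $(1+e^{-0.6r^2})A(r)+B(r)\le5/8$.
\end{lem}

\begin{proof}
Integration by parts gives $A(r)=\frac12-\phi(0)R(r)$ and
$$B(r)=\frac1{0.6r}\left(I(0.3r)-\frac{\bP(0.3r)-\phi(0.3r)R(1.3r)}{r}\right),$$
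and $B(0+)=5/12$. The following values are rounded upwards.
\begin{center}
\begin{tabular}{lcccccccc}
\hline
$r$&0&0.3&0.5&0.7&0.9&1.2&2&$\infty$\\ \hline
$1+e^{-0.6r^2}$&2&1.948&1.861&1.746&1.616&1.422&1.091&1\\
$A(r)$&0&0.101&0.151&0.191&0.225&0.264&0.332&0.5\\
$B(r)$&0.417&0.312&0.259&0.217&0.182&0.142&0.074&0\\ \hline
\end{tabular}
\end{center}
The function $A$ increases and $B$ decreases. Between consecutive nodes $r_1<r_2$, the expression is therefore at most $(1+e^{-0.6r_1^2})A(r_2)+B(r_1)$. Each of these seven numbers is below $0.62$.
\end{proof}

From here through section \ref{sec:main}, we assume that $\gamma=0$, that the groups are equal, and that (\ref{eq:cz}) holds. By symmetry we may take $\mu\ge0$. Put
$$M=L+1,\qquad\theta=\frac{\mu\sqrt n}{\sigma},\qquad a=\frac{C}{\sigma\sqrt n}\ge z\sqrt M,\qquad D=2\theta a.$$
Let $W$ be a standard Brownian motion, $S_t=\theta t+W_t$ and $U_t=W_t/\sqrt t$. We identify $K_{jn}/(\sigma\sqrt n)$ with $S_j$. Let $T$ and $T^-$ be the first positive integers $j$ with $S_j\ge a$ and $S_j\le-a$, respectively. Then $Z=U_{T\wedge T^-\wedge M}$.

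The inequality $S_t\ge a$ is equivalent to $U_t\ge u(t)$, where
$$u(t)=a/\sqrt t-\theta\sqrt t,\qquad u(0)=\infty.$$
The function $u$ is strictly decreasing. Define $t_*$, $k$ and $\ell_j$ by
$$u(t_*)=z,\qquad k=\lfloor t_*\rfloor,\qquad\ell_j=\PP[T\ge j,\ U_j>z].$$
We will also use the continuous passage time $\tau=\inf\{t>0:S_t=a\}$. Its density and cdf are given by the classical formulas
\begin{equation}\label{eq:IG}
f(t)=at^{-3/2}\phi(u(t)),\qquad F(t)=\phi(u(t))\left\{R\Big(\frac a{\sqrt t}-\theta\sqrt t\Big)+R\Big(\frac a{\sqrt t}+\theta\sqrt t\Big)\right\},
\end{equation}
see \cite[Chapter III]{S85}. We put $f=0$ on $]-\infty,0]$, which makes $f$ smooth on $\mathbb R$.

\begin{lem}\label{lem:mono}
If $1\le j<M$ and $v\ge\max\{u(j+1),0\}$, then
$$\PP[T\ge j+1,\ U_{j+1}>v]\le\PP[T\ge j,\ U_j>v].$$
\end{lem}

\begin{proof}
The function $g_j(x)=\PP[T\ge j\mid S_j=x]$ is nonincreasing and does not depend on $\theta$. Also,
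$$\PP[T\ge j,\ U_j>v]=\int_v^\infty g_j(\theta j+w\sqrt j)\,\phi(w)\,dw.$$
So it suffices to prove that $g_{j+1}(x)\le g_j(x)$ for $x\ge a$, and for this we may take $\theta=0$.

Fix $r=x-a\ge0$ and put
$$G_j(b)=\PP[S_i>r\text{ for }1\le i<j\mid S_j=b+r].$$
Reversing the order of the increments shows that $g_j(x)=G_j(a)$. Under the conditioning, $S_i$ is a centered Gaussian bridge plus $i(b+r)/j$. Hence $G_j$ is nondecreasing. It is also log-concave, because marginals of log-concave functions are log-concave \cite{Pr73}.

Let $p_j$ be the $N(0,j)$ density and $H_j(b)=G_j(b)p_j(b+r)$. Then
$$H_1(b)=\phi(b+r),\qquad H_{j+1}(b)=\int_0^\infty H_j(y)\phi(b-y)\,dy.$$
The odd functions $h_j(b)=-p_j'(b)=bp_j(b)/j$ satisfy
$$h_{j+1}(b)=\int_{-\infty}^\infty h_j(y)\phi(b-y)\,dy=\int_0^\infty h_j(y)\phi(b-y)(1-e^{-2by})\,dy.$$
We claim that $H_j/h_j$ is nonincreasing on $]0,\infty[$. This is clear for $j=1$. Let $Y_b$ have density proportional to $h_j(y)\phi(b-y)$ on $]0,\infty[$. This family has a monotone likelihood ratio, so $Y_b$ increases stochastically with $b$. The induction step now follows from
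$$\frac{H_{j+1}(b)}{h_{j+1}(b)}=\frac{\EE[(H_j/h_j)(Y_b)]}{\EE[1-e^{-2bY_b}]}.$$

By the claim, and since $j\le a^2$, the number $\lambda=(\log G_j)'(a)$ satisfies
$$0\le\lambda\le\frac1a-\frac aj+\frac xj\le\frac xj.$$
Given $S_{j+1}=x$, the variable $S_j-x$ has law $N(-x/(j+1),j/(j+1))$. The Markov property and log-concavity therefore give
$$G_{j+1}(a)\le\EE[G_j(S_j-r)\mid S_{j+1}=x]\le G_j(a)\exp\left(-\frac{\lambda x}{j+1}+\frac{\lambda^2j}{2(j+1)}\right)\le G_j(a).\qedhere$$
\end{proof}

\section{A fundamental inequality}\label{sec:fun}

Define the upper error probability of the one-sided trial by
$$P^+=\PP[U_{T\wedge M}>z].$$
Before relating it to $Z$, we show that L\'evy's inequality leaves room for one analysis after time $t_*$.

\begin{lem}\label{lem:levy}
For $j\le k$ we have $\PP[T\le j]\le2Q$. If $k<M$, then moreover
$$\PP[T\le k]+\ell_{k+1}\le Q+\bP(u(k))\le2Q.$$
\end{lem}

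\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$. Since $\theta\ge0$,
$$\bP(u(k))=\PP[S_k\ge a]\ge\tfrac12\PP[T<k]+\PP[T=k],$$
that is,
\begin{equation}\label{eq:levy}
\PP[T\le k]+\PP[T=k]\le2\bP(u(k)).
\end{equation}
As $u(k)\ge z$, this proves the first assertion. If $k<M$, Lemma \ref{lem:mono} with $v=u(k)$ yields
$$\ell_{k+1}\le\PP[z<U_{k+1}\le u(k)]+\PP[T\ge k,\ U_k>u(k)]=Q-\bP(u(k))+\PP[T=k].$$
Now use (\ref{eq:levy}) again.
\end{proof}

\begin{thm}\label{thm:fun}
We have
\begin{equation}\label{eq:fun}
\PP[|Z|>z]\le P^++Q+e^{-D}(Q-\ell_M).
\end{equation}
\end{thm}

\begin{proof}
Stopping at the lower boundary gives $Z<0$. Hence $\PP[Z>z]\le P^+$.

Let $j_0$ be the first $j\le M$ with $u(j)\le-z$, and let $j_0=M$ if there is none. Stopping at the upper boundary before $j_0$ gives $Z>-z$, while continuing beyond $j_0$ requires $U_{j_0}<-z$. Therefore
\begin{equation}\label{eq:lower}
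\{Z<-z\}\subset\{U_{j_0}<-z\}\cup\{T^-<j_0,\ U_{j_0}\ge-z\}.
\end{equation}
Consider a path $(S_1,\ldots,S_i)$ with $T^-=i<j_0$ and $S_i=-x$, where $x\ge a$. Its mirror image has $T=i$ and $S_i=x$. The density of the path is $e^{-2\theta x}\le e^{-D}$ times that of the mirror image.

After the original path, the event $U_{j_0}\ge-z$ requires
$$S_{j_0}-S_i\ge\theta j_0+(x-z\sqrt{j_0}).$$
After the mirror image, the event $U_{j_0}\ge z$ requires
$$S_{j_0}-S_i\ge\theta j_0-(x-z\sqrt{j_0}).$$
The first requirement is the stronger one, because $x\ge z\sqrt{j_0}$. Thus
$$\PP[T^-<j_0,\ U_{j_0}\ge-z]\le e^{-D}\,\PP[T<j_0,\ U_{j_0}>z]=e^{-D}(Q-\ell_{j_0}).$$
Finally, $\ell_{j_0}\ge\ell_M$. This is trivial if $j_0=M$, and follows from Lemma \ref{lem:mono} with $v=z$ otherwise.
\end{proof}

\section{Two bounds for the upper tail}\label{sec:upper}

In this section we assume that $M\ge k+3$. In view of (\ref{eq:fun}), our aim is the bound $P^+\le(3-e^{-D})Q$.

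Put $t_0=a^2/z^2$. Then $t_0\ge M>t_*+2$, which forces $\theta>0$. Define
$$s=\frac z{\sqrt{t_*}},\qquad q=\sqrt{\frac{t_*}{t_0}}\in\,]0,1[,\qquad\omega=\frac z{\sqrt{t_*}+\sqrt{t_0}},\qquad\beta=\theta+\omega.$$
Thus $\beta$ is the slope of the chord of the curve $t\mapsto\theta t+z\sqrt t$ between $t_*$ and $t_0$. From $z\sqrt{t_0}=a=\theta t_*+z\sqrt{t_*}$ we obtain
\begin{equation}\label{eq:par}
\theta=\frac{s(1-q)}q,\qquad\omega=\frac{sq}{1+q},\qquad\beta=\frac s{q(1+q)},\qquad D=\frac{2z^2(1-q)}{q^2}.
\end{equation}

For large $D$, it is enough to compare each late analysis with the preceding one.

\begin{pro}\label{pro:large}
If $M\ge k+3$ and $D\ge4/3$, then $P^+\le\frac{11}4Q$.
\end{pro}

\begin{proof}
We have $P^+\le\PP[T\le k]+\sum_{j=k+1}^M\ell_j$. Put
$$\ell'=\PP[S_{k+1}<a,\ U_{k+2}>u(k)].$$
Then $\ell_{k+2}\le Q-\bP(u(k))+\ell'$, and Lemma \ref{lem:levy} gives
\begin{equation}\label{eq:excess}
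P^+\le2Q+\ell'+\sum_{j=k+3}^M\ell_j.
\end{equation}

For $j\ge2$ and $x=\theta j+w\sqrt j$,
$$\PP[S_{j-1}<a\mid U_j=w]=\bP(\chi_j(w)),\qquad\chi_j(w)=\sqrt{\frac j{j-1}}\left(x-\frac xj-a\right).$$
The function $\chi_j$ is affine with slope $\sqrt{j-1}$, which is at least $\sqrt{t_*}$ if $j\ge k+2$. Suppose that $w=u(t)>0$, and put $\beta'=\theta+w/(\sqrt t+\sqrt j)$. Then $x-a=\beta'(j-t)$ and $x/j\le2\beta'$. Hence $\chi_j(u(t))\ge\beta'(j-t-2)$ whenever $j\ge t+2$. In particular,
\begin{equation}\label{eq:chi}
\chi_j(z)\ge\beta(j-t_*-2)\quad(k+3\le j\le M),\qquad\chi_{k+2}(u(k))\ge0\quad(k\ge1).
\end{equation}
Writing $\delta=t_*-k\in[0,1[$, we also have, for $k\ge1$,
\begin{equation}\label{eq:phase}
\sqrt{t_*}\,(u(k)-z)=\sqrt{\frac{t_*}k}\left(\theta+\frac z{\sqrt k+\sqrt{t_*}}\right)\delta\ge\beta\delta.
\end{equation}

In the integrals over $w$ that bound $\ell_j$ and $\ell'$, substitute $w=z+y/\sqrt{t_*}$. Then $\phi(w)\,dw\le\kappa sQe^{-sy}\,dy$. Put
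$$J(x)=\int_0^\infty e^{-sy}\,\bP(x+y)\,dy.$$
By (\ref{eq:excess}), (\ref{eq:chi}) and (\ref{eq:phase}), and since $\ell'=0$ if $k=0$,
$$\frac{P^+}Q-2\le\kappa s\Big\{e^{-s\beta\delta}J(0)+\sum_{i\ge0}J\big(\beta(i+1-\delta)\big)\Big\}.$$
The function $J$ is convex on $[0,\infty[$. So the right-hand side is convex in $\delta\in[0,1]$, and comparison of the endpoints shows that it is largest at $\delta=1$. Convexity also gives $\sum_{i\ge1}J(i\beta)\le\beta^{-1}\int_{\beta/2}^\infty J$. Consequently
\begin{equation}\label{eq:braces}
\frac{P^+}Q-2\le\kappa s\left\{(1+e^{-s\beta})\int_0^\infty e^{-sy}\,\bP(y)\,dy+\frac1\beta\int_0^\infty e^{-sy}I(\beta/2+y)\,dy\right\}.
\end{equation}

Let $\kappa_0=2\beta/s=2/(q(1+q))>1$. By (\ref{eq:par}),
$$\kappa_0(\kappa_0-1)=\frac{D(2+q)}{z^2(1+q)^2}\ge\frac{3D}{4z^2}\ge z^{-2},$$
so $\kappa\le\kappa_0$ by (\ref{eq:kappa}). Hence $r=\kappa s/1.2$ satisfies $s\ge r$ and $\beta\ge0.6r$. The expression in braces in (\ref{eq:braces}) decreases in both $s$ and $\beta$. Lemma \ref{lem:num} now yields
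$$\frac{P^+}Q-2\le1.2\left\{(1+e^{-0.6r^2})A(r)+B(r)\right\}\le\frac34.\qedhere$$
\end{proof}

For small $D$ we need a bound that tends to $2Q$. We obtain it by restarting the process at $\tau$ and using the periodicity of the analyses.

\begin{pro}\label{pro:small}
If $M\ge k+3$ and $D\le\log4$, then $P^+\le2Qe^{0.225D}$.
\end{pro}

\begin{proof}
Since $D<1.39$, $z^2>3.8$ and $t_0(1-q^2)=t_0-t_*>2$, it follows from (\ref{eq:par}) that
\begin{equation}\label{eq:ranges}
q\ge0.86,\qquad\frac1{t_0}\le\frac{1-q^2}2\le0.131,\qquad\nu:=\theta\sqrt{t_0}=\frac D{2z},\qquad\nu^2\le0.128.
\end{equation}
Put $\Delta=2\beta\omega$.

\emph{Step 1: restarting at $\tau$.} As $u(M)<z$, we have $P^+=\PP[T\le M,\ U_T>z]$. On this event,
$$S_T-a\ge\beta(T-t_*).$$
This is trivial if $T\le t_*$, and it follows from the concavity of $\theta t+z\sqrt t$ if $t_*<T\le t_0$. Hence the event implies $\tau\le\min\{t_0,t_*+\zeta\}$, where
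$$\zeta=(S_T-S_\tau)/\beta-(T-\tau).$$
Here $T$ is almost surely finite, and it is the first integer $j\ge\tau$ with $S_j\ge S_\tau$. By the strong Markov property, the law of $\zeta$ given $\tau=t$ depends only on the fractional part $\varphi$ of $t$. Write $\EE_\varphi$ for the corresponding expectation. Since
$$\Delta\zeta=2\omega(W_T-W_\tau)-2\omega^2(T-\tau),$$
optional stopping of the exponential martingale and Fatou's lemma give $\EE_\varphi[e^{\Delta\zeta}]\le1$. Define
$$\Gamma=\sup_{0<y\le t_0}e^{-\Delta(y-t_*)}\sum_{i\ge0}f(y-i).$$
Then
\begin{equation}\label{eq:Gamma}
P^+\le\int_0^1\EE_\varphi\Bigg[\sum_{\substack{t\in\varphi+\mathbb Z\\ t\le\min\{t_0,\,t_*+\zeta\}}}f(t)\Bigg]d\varphi\le\int_0^1\EE_\varphi\big[\Gamma e^{\Delta\zeta}\big]\,d\varphi\le\Gamma.
\end{equation}

\emph{Step 2: from the sum to an integral.} Differentiating (\ref{eq:IG}) gives
$$\frac{t^2f''(t)}{f(t)}=\frac14\left(\frac{a^2}t-\theta^2t-5\right)^2-\theta^2t-\frac52.$$
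For $t\le0.4t_0$ this is positive, because $a^2/t\ge9.5$ and $\theta^2t\le0.052$. For $t\ge0.4t_0$,
$$-\frac{f''(t)}{f(t)}\le\frac{\theta^2}t+\frac5{2t^2}\le\frac{2.5\nu^2+15.625}{t_0^2}\le\frac{16}{t_0^2}.$$
The Peano kernel of the midpoint rule on a unit interval takes values in $[0,1/8]$. Therefore $f(t)\le(1+2t_0^{-2})\int_{t-1/2}^{t+1/2}f$ for every $t$, and so
\begin{equation}\label{eq:Gamma2}
\Gamma\le(1+2t_0^{-2})\,e^{\Delta/2}\sup_{0<y\le t_0+1/2}e^{-\Delta(y-t_*)}F(y).
\end{equation}

\emph{Step 3: the two factors of $F$.} Put $\varepsilon=(1-q)/(1+q)$, so that $2\omega=s(1-\varepsilon)$. Expanding $(u(y)-2\omega\sqrt y)^2\ge0$ gives
$$\frac{u(y)^2}2\ge2\omega a-\Delta y=\frac{z^2(1-\varepsilon^2)}2-\Delta(y-t_*).$$
Thus, for all $y>0$,
\begin{equation}\label{eq:factor1}
e^{-\Delta(y-t_*)}\phi(u(y))\le\phi(z)e^{z^2\varepsilon^2/2}.
\end{equation}
The factor in braces in (\ref{eq:IG}), evaluated at $y$, equals
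$$2\int_0^\infty e^{-ax/\sqrt y-x^2/2}\cosh(\theta\sqrt y\,x)\,dx,$$
which increases with $y$. Put $\lambda^2=1+1/(2t_0)$ and $\eta=\nu\lambda^2/z$. By (\ref{eq:ranges}), $\eta\le0.1403D<0.196$. Taking $y=t_0+1/2$ and replacing $x$ by $\lambda x$, we bound the factor by
\begin{equation}\label{eq:factor2}
2\lambda\int_0^\infty e^{-zx-x^2/2}\cosh(\eta zx)\,dx\le\frac{2\lambda R(z)}{1-\eta^2}.
\end{equation}
The last step uses that the law with density $e^{-zx-x^2/2}/R(z)$ on $]0,\infty[$ is stochastically smaller than the exponential law with rate $z$.

\emph{Step 4: collecting terms.} By (\ref{eq:Gamma})--(\ref{eq:factor2}),
$$\log\frac{P^+}{2Q}\le\frac\Delta2+\frac{z^2\varepsilon^2}2+\frac{\eta^2}{1-\eta^2}+\left(\frac1{4t_0}+\frac2{t_0^2}\right).$$
Using (\ref{eq:par}), (\ref{eq:ranges}) and $q^2(5-4q^2)\le25/16$, we find
\begin{align*}
\frac\Delta2&=\frac D{2(1+q)(t_0-t_*)}\le0.135D,\\
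\frac{z^2\varepsilon^2}2&=\frac{q^2(1-q)}{4(1+q)^2}\,D\le0.009D,\\
\frac{\eta^2}{1-\eta^2}&\le\frac{0.196\cdot0.1403}{1-0.196^2}\,D\le0.029D,\\
\frac1{4t_0}+\frac2{t_0^2}&\le\frac{(1-q^2)(5-4q^2)}8=\frac{(1+q)q^2(5-4q^2)}{16z^2}\,D\le0.052D.
\end{align*}
The four coefficients add up to $0.225$.
\end{proof}

\section{The main result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $0<\alpha\le0.05$ and $2\bP(z)=\alpha$. Consider a trial with $\gamma=0$, equal groups, and final critical value $c\ge z$. Then, for every mean $\mu$, every group size $n$ and every number $L$ of interim analyses,
\begin{equation}\label{eq:main}
\PP\left[\widehat\mu_N-\frac{\sigma z}{\sqrt N}\le\mu\le\widehat\mu_N+\frac{\sigma z}{\sqrt N}\right]\ge1-2\alpha.
\end{equation}
The infimum of the left-hand side over all such trials and all $\mu$ is at most $1-2\alpha+4\bP(3z)$. In particular, the factor $2$ cannot be replaced by a smaller constant.
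\end{thm}

\begin{rem}
For $\alpha=0.05$ we have $4\bP(3z)<10^{-8}$. So the worst-case coverage of the naive $95\%$ interval in this class lies between $0.9$ and $0.9+10^{-8}$.
\end{rem}

\begin{rem}
Inequality (\ref{eq:main}) also holds for the one-sided rule, which stops only when $K_{in}\ge C$. For $\mu\ge0$, the proof of Theorem \ref{thm:fun} gives (\ref{eq:fun}) without its last term, and the proof below applies. For $\mu<0$, the event $Z<-z$ implies $U_M<-z$, and the event $Z>z$ implies $\max_{t\le M}W_t\ge z\sqrt M$. The error probability is then at most $3Q$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to show that the right-hand side of (\ref{eq:fun}) is at most $4Q=2\alpha$.

Suppose first that $M\le k+2$. Then $\PP[T<M,\ U_T>z]\le2Q$. This follows from the first part of Lemma \ref{lem:levy} if $M\le k+1$, and from the second part if $M=k+2$. Hence $P^+\le2Q+\ell_M$. Since $\ell_M\le Q$, the right-hand side of (\ref{eq:fun}) is at most
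$$2Q+\ell_M+Q+(Q-\ell_M)=4Q.$$

Now suppose that $M\ge k+3$. We show that $P^+/Q+e^{-D}\le3$. If $D\ge\log4$, this follows from Proposition \ref{pro:large}, since $\log4>4/3$. If $D\le\log4$, Proposition \ref{pro:small} gives
$$P^+/Q+e^{-D}\le2e^{0.225D}+e^{-D}.$$
The right-hand side is convex in $D$. It equals $3$ at $D=0$ and is smaller than $2.99$ at $D=\log4$. This establishes (\ref{eq:main}).

For the second assertion, take $\mu=0$ and $c=z$. Then, almost surely, $|Z|>z$ if and only if $\max_{j\le M}|W_j|\ge z\sqrt M$. By Brownian scaling, as $M\to\infty$,
$$\PP[|Z|>z]\to\PP\Big[\max_{t\le1}|W_t|\ge z\Big].$$
By the reflection principle, each of the levels $\pm z$ is reached before time $1$ with probability $2Q$, and both are reached with probability at most $4\bP(3z)$. The limit is therefore at least $2\alpha-4\bP(3z)$. Finally, $\bP(3z)/\alpha\to0$ as $\alpha\to0$.
\end{proof}

\begin{cor}\label{cor:level}
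Let $\alpha\le0.05$. After an O'Brien-Fleming trial with equal groups and type I error at most $\alpha$, the naive interval of nominal level $1-\alpha$ has coverage at least $1-2\alpha$ at every mean.
\end{cor}

\begin{proof}
The type I error is at least $2\bP(c)$, so $c\ge z$.
\end{proof}

\section{Unequal groups and other shape parameters}\label{sec:general}

We return to the general rule (\ref{eq:rule}). Let $\mathcal W_\gamma(\alpha)$ be the supremum of $\PP[|Z|>z]$ over all $\mu$, all $L$, all $m_1<\ldots<m_{L+1}$, and all $C$ for which $c\ge z$.

\begin{thm}\label{thm:general}
Let $0\le\gamma<1/2$.
\begin{itemize}
\item[(A)] There is a constant $b_\gamma$ such that $\PP[|Z|>z]\le b_\gamma\alpha$ for all $\alpha\le0.05$, all $\mu$, and all trials with equal groups and $c\ge z$.
\item[(B)] For arbitrary groups,
$$\lim_{\alpha\to0}\frac{\mathcal W_\gamma(\alpha)}{\alpha\log\log(1/\alpha)}=\frac1{2\log(2-2\gamma)}.$$
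The limit is the same if the supremum is restricted to trials with type I error at most $\alpha$.
\end{itemize}
\end{thm}

\begin{proof}
We may take $\sigma=1$ and $\mu\ge0$, and write $K_t=\mu t+W_t$. By Brownian scaling and continuity, the supremum in (B) is unchanged if we allow real analysis times $t_1<\ldots<t_{L+1}$. Put
$$\rho=1-2\gamma,\qquad u(t)=Ct^{-\rho/2}-\mu\sqrt t,$$
and define $t_*$ by $u(t_*)=z$. Since $t^{\rho/2}u(t)$ is nonincreasing,
\begin{equation}\label{eq:power}
u(t)\ge z(t_*/t)^{\rho/2}\quad(t\le t_*),\qquad u(t)\le z(t_*/t)^{\rho/2}\quad(t\ge t_*).
\end{equation}
Let $x_j=\frac12\log(t_j/t_*)$ and $V_j=U_{t_j}$. The $V_j$ form a Markov chain of standard normal variables with correlations $e^{-|x_i-x_j|}$.

\emph{Upper bounds.} Fix $\rho'\in\,]0,\rho[$. The constants in $O(\cdot)$ depend only on $\rho$ and $\rho'$. For $y\ge-1$ we have $\bP(z+y/z)\le e^{1-y}Q$, since the normal hazard rate is at most $2z$ to the left of $z$ and at least $z$ to its right. Also, by reflection, for $w>0$,
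\begin{equation}\label{eq:block}
\PP[U_t\ge w\text{ for some }t\in[t',t'']]\le2\bP\big(w\sqrt{t'/t''}\big).
\end{equation}
As is customary for Gaussian extremes, cut $]0,t']$ into blocks whose endpoints have ratio $e^{2/z^2}$. For every $t'>0$ this gives
\begin{equation}\label{eq:cross}
\PP\big[U_t\ge z(t'/t)^{\rho/2}\text{ for some }t\le t'\big]\le2\sum_{i\ge0}\bP\Big(z+\frac{\rho i-1}z\Big)=O(Q).
\end{equation}

A crossing of the lower boundary at time $t$ implies $-U_t\ge z(t_{L+1}/t)^{\rho/2}$. So the argument for (\ref{eq:lower}), together with (\ref{eq:cross}), shows that $\PP[Z<-z]=O(Q)$.

It remains to sum $e_j=\PP[N=t_j,\ V_j>z]$. Each term is at most $Q$. The terms with $x_j\le0$ contribute $O(Q)$, by (\ref{eq:power}) and (\ref{eq:cross}), the final analysis being counted separately. Those with $0<x_j\le z^{-2}$ contribute $O(Q)$ by (\ref{eq:block}). After setting aside one more term, we may assume that $x:=x_{j-1}>z^{-2}$. Put $h=x_j-x_{j-1}$ and $\overline x=\rho^{-1}\log z$. There are three kinds of terms.

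(i) Suppose that $x>\overline x$. Then $u(t_j)<u(t_{j-1})<1$, so $V_{j-1}<1$ on $\{N\ge t_j\}$. The probability $\PP[V_j>z\mid V_j>1,\ V_{j-1}=v]$ increases with $v$. With $r=e^{-h}$, its value at $v=1$ is
$$\frac{\bP\big((z-r)/\sqrt{1-r^2}\big)}{\bP\big((1-r)/\sqrt{1-r^2}\big)}\le\frac{\bP(\sqrt{z^2-1})}{\bP(1)}=O(Q).$$
The events $\{N\ge t_j,\ V_j>1\}\subset\{N=t_j\}$ are disjoint. So these terms sum to $O(Q)$.

(ii) Suppose that $x\le\overline x$ and $h\le\rho'x$. Conditioning on $V_j$ and using (\ref{eq:power}), we get $e_j\le Q\bP(\chi)\le Q\chi^{-2}$, where
$$\chi=\frac{z(e^{-h}-e^{-\rho x})}{\sqrt{1-e^{-2h}}},\qquad\chi^{-2}=O\left(\frac{he^{2\rho'x}}{z^2\min\{x,1\}^2}\right).$$
For $x\le1$, use $h/x^2\le2(1/x_{j-1}-1/x_j)$, which sums to at most $2z^2$. For $1<x\le\overline x$, the sum of the $\chi^{-2}$ is $O(\overline x\,z^{2\rho'/\rho-2})=O(1)$. So these terms also sum to $O(Q)$.

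(iii) Suppose that $x\le\overline x$ and $h>\rho'x$. Then $x_j>(1+\rho')x_{j-1}$. The number of such terms is therefore at most $1+\log(z^2\overline x)/\log(1+\rho')$.

We have $\log(z^2\overline x)\sim2\log z\sim\log\log(1/\alpha)$ and $Q=\alpha/2$. Letting first $\alpha\to0$ and then $\rho'\uparrow\rho$ proves the upper bound in (B).

If the groups are equal, the gaps $x_j-x_{j-1}$ decrease. With $i$ the first index for which $x_i>0$, we then have $x_{j-1}\ge(j-1-i)h$. Hence there are at most $1+1/\rho'$ terms of kind (iii). Taking $\rho'=\rho/2$ proves (A).

\emph{Lower bound.} Fix $\rho<\rho_1<\rho_2$. For $\delta\in\,]0,1[$, take $C=ze^{\rho\delta}$ and $\mu=C-z$. Then $t_*=1$ and
$$u(e^{2x})=z\left\{e^{\rho(\delta-x)}-(e^{\rho\delta}-1)e^x\right\}.$$
The expression in braces equals $1$ at $x=0$. Its logarithmic derivative tends to $-\rho$, uniformly on $[0,\delta]$, as $\delta\to0$. So we can fix $\delta$, independently of $z$, such that $u(e^{2x})\ge ze^{-\rho_1x}$ on $[0,\delta]$.

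Place the final analysis at $x=\delta/2$. Then $c=ze^{\rho\delta/2}$, and by (\ref{eq:cross}) with $c$ in place of $z$, the type I error is $O(\bP(c))=o(\alpha)$. Place the interim analyses at those points
$$x_j=(1+\rho_2)^{j-1}z^{-2}\log z,\qquad j\ge1,$$
which are smaller than $\delta/2$. Their number is $L\sim2\log z/\log(1+\rho_2)$.

Fix $j\le L$. The event $z<V_j\le z+\sqrt{\log z}/z$ has probability $(1-o(1))Q$. Condition on a value $V_j=w$ in this range. For $i<j$, put $h=x_j-x_i$, so that $h\ge\rho_2x_i$ and $z^2h\ge\rho_2\log z$. Then $V_i$ is normal with mean $we^{-h}$ and variance at most $2h$. For large $z$,
$$u(t_i)-we^{-h}\ge z\big(e^{-\rho_1h/\rho_2}-e^{-h}\big)-\frac{\sqrt{\log z}}z\ge d_1zh,$$
with $d_1>0$ independent of $z$, $i$ and $j$. The conditional probability of crossing the upper boundary at $t_i$ is thus at most $z^{-d_2}$, for a constant $d_2>0$. That of crossing the lower boundary is at most $Q$.

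Since $L=O(\log z)$, the trial reaches $t_j$ with conditional probability $1-o(1)$, uniformly in $j$ and $w$. It then stops, because $w>z>u(t_j)$. Hence $\PP[Z>z]\ge(1-o(1))LQ$. Letting $\rho_2\downarrow\rho$ completes the proof of (B).
\end{proof}

\section{Some examples}\label{sec:ex}

Theorem \ref{thm:general} (B) shows that equal groups are needed in Theorem \ref{thm:main}. We now look at the other hypotheses.

\begin{ex}\label{ex:five}
Take $\gamma=0$ and equal groups, and use the notation of section \ref{sec:prelim}. Let $k\to\infty$, with $z=k$ and $M=k+2$, and consider the two choices
\begin{itemize}
\item[(a)] $a=z\sqrt k$ and $\theta=0$,
\item[(b)] $a=z\sqrt{k+3}$ and $\theta=\sqrt{k+3}-\sqrt k$.
\end{itemize}
In both cases $t_*=k$. Let $j\in\{k,k+1,k+2\}$ and condition on $U_j>z$. Then, in probability,
$$S_j=a+(j-k)\sqrt k/2+o(1),\qquad S_j/j=\sqrt k+o(1).$$
Given $S_j$, the variable $S_{j-i}$ is normal with mean $S_j-iS_j/j$ and variance $i(j-i)/j$. A union bound shows that the conditional probability of an earlier crossing of either boundary tends to $0$, with one exception. For $j=k+2$, the probability that $S_{k+1}\ge a$ tends to $1/2$. Therefore
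$$\PP[Z>z]\ge\left(1+1+\tfrac12-o(1)\right)Q.$$

In case (a), symmetry gives $\PP[|Z|>z]\ge(5/2-o(1))\alpha$, although $c/z\to1$. So condition (\ref{eq:cz}) cannot be dropped from Theorem \ref{thm:main}.

In case (b), we have $c^2-z^2\to\infty$, so the type I error is at most $4\bP(c)=o(\alpha)$. Given $U_M<-z$, the upper boundary is crossed with probability $o(1)$, and otherwise $Z<-z$. Hence $\PP[|Z|>z]\ge(7/4-o(1))\alpha$. So even in the smaller class of Corollary \ref{cor:level}, no factor below $7/4$ is possible.
\end{ex}

\begin{ex}
Take $\gamma=1/2$, equal groups, $c=z$ and $\mu=0$. The interval misses $\mu$ almost surely on the event that the boundary is crossed. By the law of the iterated logarithm, the probability of this event tends to $1$ as $L\to\infty$. This is the familiar effect of repeated significance testing \cite{AMR69}. It shows that Theorem \ref{thm:general} does not extend to the Pocock shape, which is also exceptional in \cite{BIMb}.
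\end{ex}

\section{Concluding remarks}\label{sec:con}

For O'Brien-Fleming trials with equal groups, the suggestion of \cite{BIMb} that naive intervals are often safe has a sharp finite-sample form. Under (\ref{eq:cz}), ignoring the stopping rule at most doubles the error probability, whatever the mean and however many analyses are performed. A constant factor also suffices for every other shape parameter below $1/2$. If the times of the analyses are arbitrary, the factor is unbounded, but it grows only like $\log\log(1/\alpha)$.

All results assume normal observations with known variance. We have not determined the best constant $b_\gamma$ for $0<\gamma<1/2$. For O'Brien-Fleming trials with equal groups and type I error at most $\alpha$, the best factor lies between $7/4$ and $2$, and its exact value remains open.

\end{document}
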